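# Minimax Excess Risk with Reject Option for Arbitrary Classes of Rules and Distributions of Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discriminant function that is fitted once can be thresholded to serve every rejection cost. We determine how well this can be done when nothing is assumed about the data and the benchmark at each cost is the best rule of a given class. For every class with at least two rejection regions, every distribution of costs bounded away from zero, and every sample size $n$, we give a formula for the minimax excess risk that is exact up to a power of $\log n$. It involves a new sequence of combinatorial parameters, the staircase dimensions. One discriminant function attains it for all cost distributions simultaneously. For a uniformly distributed cost, only the rates $n^{-1}$, $n^{-2/3}$ and $1$ occur, up to logarithms, and the Littlestone dimension of the rejection regions separates the first two. Empirical risk minimizers can be held to $n^{-1/2}$ where $n^{-1}$ is attainable, whatever surrogate loss they use.

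**Keywords:** classification, reject option, minimax excess risk, Littlestone dimension, partial concept classes

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of a pair $(X,Y)$ with unknown distribution $P$ on $\mathcal X\times\{-1,1\}$. A rule with reject option is a map $g:\mathcal X\to\{-1,0,1\}$, where $0$ means that no label is given. For a rejection cost $0<d<1/2$, its risk is $R_d(g)=\mathbb E\,\ell_d(g(X),Y)$, where
$$
\ell_d(a,y)=\begin{cases}0&\text{if }a=y,\\ d&\text{if }a=0,\\ 1&\text{if }a=-y.\end{cases}
$$
See Chow (1970), Herbei and Wegkamp (2006) and Bartlett and Wegkamp (2008).

Yuan and Wegkamp (2010) fit a discriminant function $\hat f$ by convex risk minimization and apply the rule
$$
C(\hat f,\delta)=\operatorname{sgn}(\hat f)\,1\{|\hat f|>\delta\}.
$$
For most of their losses the cost enters only through the threshold. With least squares, for instance, the same $\hat f$ serves every $d$, with $\delta=1-2d$. Their excess risk bounds nevertheless treat one cost at a time. The bounds contain the approximation error of the surrogate problem, and they improve on $n^{-1/2}$ through a margin condition on $P$.

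The costs are in fact tied together. For $|z|\le1$, the least squares loss $(1-yz)^2$ is four times the average of $\ell_d(C(z,1-2d),y)$ over $0<d<1/2$, an instance of the representation of Schervish (1989). In a correctly specified model, a good fit therefore cannot be poor at many costs. We ask which sets of costs can be difficult simultaneously when no model is assumed.

Fix a class $\mathcal G$ of rules. A procedure turns the data into a rule $\hat g_d$ for each $d$. It may be randomized, and $\hat g_d$ need not belong to $\mathcal G$. Its excess risk is
$$
\Delta(d)=\mathbb E\,R_d(\hat g_d)-\inf_{g\in\mathcal G}R_d(g).
$$
For a distribution $\Pi$ of costs, define
$$
M_n(\mathcal G,\Pi)=\inf_{\text{procedures}}\ \sup_P\ \mathbb E_{d\sim\Pi}\,[\Delta(d)]_+ . \tag{1}
$$
The supremum is over all distributions. The benchmark changes with $d$, and the positive part prevents a gain at one cost from paying for a loss at another. A point mass $\Pi$ gives the usual problem with a fixed cost. Our main result, Theorem 3, evaluates (1) class by class, with constants that do not depend on $\mathcal G$ or $n$.

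The closest earlier work is of two kinds. At a fixed cost, Bousquet and Zhivotovskiy (2021) obtain a fast rate against classifiers that never reject, and Jiang (2026) finds the minimax risk of each such class when the labels are noiseless. Kamalaruban and Williamson (2018) give lower bounds for a fixed asymmetric cost.

For many costs at once, the theory of omniprediction (Gopalan et al., 2022) provides one predictor with excess risk of order $\sqrt{V/n}$, up to logarithms, where $V$ is a VC dimension (Okoroafor, Kleinberg and Kim, 2025; Gibbs and Tibshirani, 2025). Rates of order $n^{-2/3}$ are known for squared swap multicalibration error (Hu et al., 2025) and for swap regret under convex Lipschitz proper losses (Okoroafor, 2026). These bounds measure a class by one global complexity. We shall see that (1) depends on a whole sequence of dimensions.

Our upper bound uses two known tools: defensive forecasting (Vovk, Takemura and Shafer, 2005) and the disambiguation of partial concept classes (Alon et al., 2021). The new steps are to treat competing rules at different costs as a single partial concept, and to chain over the spacing of the costs. The bounds hold in expectation and leave a factor $\log^5 n$ undetermined. The procedure is randomized and is not claimed to be computationally efficient.

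Section 2 introduces the staircase dimensions and computes them in examples. Section 3 contains the main theorems and their consequences. Section 4 concerns empirical risk minimizers, and Section 5 treats unequal misclassification costs. The proofs are collected in Section 6.

## 2. Staircase Dimensions

Throughout, $K$ is an absolute constant that may change from line to line, and $L=\log(n+1)$. Let $V$ be the larger of the VC dimensions of the families $\{\{g=1\}:g\in\mathcal G\}$ and $\{\{g=-1\}:g\in\mathcal G\}$.

We assume that $\mathcal G$ has at least two distinct rejection regions $\{g=0\}$. Otherwise its rules make no choice about rejection, which is essentially the setting of Bousquet and Zhivotovskiy (2021). We also assume that the set of restrictions of $\mathcal G$ to a finite sample depends measurably on the sample. This holds for countable classes and for the examples below.

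**Definition.** A *staircase with $k$ steps* consists of disjoint finite sets $B_1,\dots,B_k\subset\mathcal X$, possibly empty, and a label $s(x)\in\{-1,1\}$ for each of their points, with the following property. For every $j$ and every $U\subset B_j$, some $g\in\mathcal G$ satisfies
$$
g=s\ \text{ on }B_1\cup\dots\cup B_{j-1}\cup U,\qquad g=0\ \text{ on }(B_j\setminus U)\cup B_{j+1}\cup\dots\cup B_k .
$$
The *$k$th staircase dimension* $S_k$ is the supremum of $\sum_j|B_j|$ over such staircases, and $S_\infty=\sup_kS_k$.

Thus the class can choose freely what to accept within one step, while accepting all earlier steps and rejecting all later ones. A staircase remains a staircase if points are deleted, or if a step is cut into several consecutive steps.

**Proposition 1** *The sequence $S_k$ is nondecreasing, $S_1\ge1$, and*
$$
\min\{k,S_\infty\}\le S_k\le kS_1\le 2kV .
$$
*Moreover, $S_\infty<\infty$ if and only if the rejection regions of $\mathcal G$ have finite Littlestone dimension.*

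### 2.1 Linear Discriminants

Let $\mathcal G$ consist of the rules $C(f,\delta)$ with $f$ affine on $\mathbb R^m$, $m\ge2$, and $\delta>0$. Then $V\le m+1$. Take $B_j=\{(j,e_l):1\le l<m\}$ with all labels $+1$, where the $e_l$ are the unit vectors of $\mathbb R^{m-1}$. The rules $C(f,1)$ with
$$
f(x_0,\dots,x_{m-1})=1+\frac1k\Big(j-x_0+\frac12\sum_{l=1}^{m-1}\sigma_lx_l\Big),\qquad\sigma_l=\pm1,
$$
show that this is a staircase. Hence $k(m-1)\le S_k\le2k(m+1)$.

### 2.2 Acceptance by a Conjunction

Let $\mathcal X=\{0,1\}^m$, and let $\mathcal H$ be a class of $\pm1$-valued classifiers of VC dimension $v$. Consider the rules that apply a member of $\mathcal H$ where a conjunction of literals holds, and reject elsewhere. Sauer's lemma gives $v\le V\le K(v+m)$.

Conjunctions shatter the $m$ points with exactly one zero coordinate, so $S_1\ge m$. Conversely, cut any staircase into single points $x_1,x_2,\dots$. The set of literals that hold at all of $x_1,\dots,x_i$ loses an element each time $i$ increases. Hence $m\le S_k\le2m$ for every $k$.

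### 2.3 Monotone Discriminants

Let $\mathcal X$ be a finite partially ordered set, and let $\mathcal G$ consist of all nondecreasing rules. Write $a_k$ for the largest size of a union of $k$ antichains, the quantity studied by Greene and Kleitman (1976). Then $V=a_1$ and
$$
a_k\le S_k\le 2a_k .
$$
For the upper bound, the points of one step that have the same label form an antichain. For the lower bound, take a union of $k$ antichains and remove its maximal elements repeatedly, obtaining $B_1,\dots,B_k$. Each set $B_1\cup\dots\cup B_{j-1}\cup U$ with $U\subset B_j$ is upward closed within the union. The indicator of its upward closure in $\mathcal X$ is the required rule.

## 3. Excess Risk

We begin by describing the costs at which the excess risk can be large. Put
$$
\rho(d)=\min\Big\{1,\ \sqrt{\frac Vn},\ \frac{V}{n(1-2d)}\Big\}.
$$

**Theorem 2** *Suppose that $V<\infty$. There is a randomized discriminant function $\hat f:\mathcal X\to[-1,1]$, constructed from $\mathcal G$ and the data alone, such that the rules $\hat g_d=C(\hat f,1-2d)$ have the following properties under every $P$.*

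*(i) For all $d$, $\ \Delta(d)\le KL^4\big(\sqrt{S_1/n}+\rho(d)\big)$.*

*(ii) For every $k\ge1$ there are $k$ intervals, each of length $\sqrt{S_k/n}$, such that for all $d$ outside them*
$$
\Delta(d)\le KL^4\Big(\frac1k\sqrt{\frac{S_k}{n}}+\rho(d)\Big).
$$

The term $\rho(d)$ is the price of choosing labels, and the other term is the price of choosing where to reject. The positions of the intervals depend on $P$.

The next theorem shows that this description is sharp for each class. Let $\Pi_k(h)$ be the supremum of the $\Pi$-probability of a union of $k$ intervals of length $h$. Define
$$
h_k=\min\Big\{\sqrt{\frac{S_k}n},\frac1k\Big\},\qquad
\Psi_1=\sup_{k\ge1}\frac{h_k}{k}\,\Pi_k(h_k),\qquad
\Psi_2=\sup_{0<t\le1}\min\Big\{t,\frac V{nt}\Big\}\,\Pi\{d:1-2d\le t\}.
$$

**Theorem 3** *For every $\mathcal G$, every $n\ge2$ and every distribution $\Pi$ on $(0,1/2)$,*
$$
M_n(\mathcal G,\Pi)\le KL^5(\Psi_1+\Psi_2).
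$$
*When $V<\infty$, the procedure of Theorem 2 attains this bound for all $\Pi$ simultaneously. If $\Pi$ is concentrated on $[d_0,1/2)$, where $0<d_0\le1/4$, then also*
$$
M_n(\mathcal G,\Pi)\ge K^{-1}d_0^2\,(\Psi_1+\Psi_2).
$$

The lower bound covers procedures that know $\Pi$ and fit a separate rule for each cost. Fitting once and thresholding therefore loses at most logarithmic factors, for every class.

Below, $M_n\approx r$ means that $K^{-1}d_0^2r\le M_n\le KL^5r$.

### 3.1 A Fixed Cost

For a point mass at $d$, Proposition 1 gives $\Psi_1=h_1$, and $\Psi_2=\rho(d)$.

**Corollary 4** *At a fixed cost $d\ge d_0$,*
$$
M_n\approx\min\{1,\sqrt{S_1/n}\}+\rho(d).
$$

Away from $d=1/2$, only $S_1$ is paid for at the square root rate. In Section 2.2, for example, the risk at such a cost is of order $\sqrt{m/n}+v/n$, up to logarithms, for $n\ge v+m$.

### 3.2 A Uniformly Distributed Cost

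If $\Pi$ is uniform on $(0,1/2)$ or on $[1/4,1/2)$, then $kh_k\le\Pi_k(h_k)\le4kh_k$ and $t\le\Pi\{1-2d\le t\}\le2t$. The minimax risk for the first distribution is at least half of that for the second. We may therefore take $d_0=1/4$ in both cases.

**Corollary 5** *For $\Pi$ uniform on $(0,1/2)$,*
$$
M_n\approx\min\Big\{1,\frac Vn\Big\}+\max_{k\ge1}\min\Big\{\frac{S_k}n,\frac1{k^2}\Big\}.
$$

Together with Proposition 1, this lists all possible rates.

**Corollary 6** *For $\Pi$ uniform on $(0,1/2)$, exactly one of the following cases occurs.*

*(a) $V<\infty$ and the rejection regions have finite Littlestone dimension. Then $M_n\approx(V+S_\infty)/n$ for $n\ge\max\{V,S_\infty^3\}$.*

*(b) $V<\infty$ and the rejection regions have infinite Littlestone dimension. Then $K^{-1}n^{-2/3}\le M_n\le KL^5(V/n)^{2/3}$ for $n\ge V$.*

*(c) $V=\infty$. Then $M_n\ge K^{-1}$ for all $n$.*

The Littlestone dimension usually governs online or private learning. Here it decides a minimax exponent for independent observations with no constraint on the procedure. The distinction is invisible at any fixed cost, where the exponent is $1/2$ in both (a) and (b).

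Corollary 5 gives $(m/n)^{2/3}$ for linear discriminants when $n\ge m$, and $(v+m)/n$ for acceptance by a conjunction when $n\ge v+m$.

Monotone rules show that the intermediate dimensions are needed. On the $q\times q$ grid, $a_k$ is of order $q\min\{k,q\}$. On a chain of $q^2$ points together with $q$ isolated points, $a_k=q+\min\{k,q^2\}$. In both cases $V$ and $S_1$ are of order $q$, and $S_\infty$ is of order $q^2$. Yet at $n=q^3$ the rates are $q^{-4/3}$ and $q^{-2}$, respectively.

### 3.3 A Margin Condition on the Cost

Suppose that, for some $A\ge1$ and $0<\alpha\le1$,
$$
\Pi\{d:|d-z|\le t\}\le At^\alpha\qquad\text{for all }z\text{ and all }t>0. \tag{2}
$$
Since $h_k^2\le2kV/n$, the $k$th term of $\Psi_1$ is at most $\min\{Ah_k^{1+\alpha},2V/(nh_k)\}$. Also $h_k^2\le S_\infty/n$ and $\Psi_2\le A(V/n)^{(1+\alpha)/2}$.

**Corollary 7** *Under (2), for $n\ge V$,*
$$
M_n\le KAL^5\min\Big\{\Big(\frac Vn\Big)^{\frac{1+\alpha}{2+\alpha}},\ \Big(\frac{V+S_\infty}n\Big)^{\frac{1+\alpha}2}\Big\}.
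$$

The first exponent is the one that Yuan and Wegkamp (2010) derive from a margin condition on $\mathbb P(Y=1\mid X)$. Here the condition is placed on the cost, $P$ is arbitrary, and there is no surrogate approximation error.

## 4. Rates for Empirical Risk Minimizers

The function of Theorem 2 is not chosen from the space that defines the benchmark. This cannot be avoided, even for a linear space.

**Theorem 8** *Let $\mathcal X=\{1,\dots,v\}\times\{-1,0,1\}$, let $\mathcal F$ be the space of functions $f(j,u)=\alpha_j+\beta_ju$, and let $\mathcal G=\{C(f,\delta):f\in\mathcal F,\ \delta>0\}$. Let $\Pi$ be uniform on $(0,1/2)$ and $n\ge v$. Then $M_n\le KL^5v/n$, whereas every procedure with $\hat g_d\in\mathcal G$ satisfies*
$$
\sup_P\mathbb E_{d\sim\Pi}\Delta(d)\ge K^{-1}\sqrt{v/n}.
$$

The lower bound applies to minimization over $\mathcal F$ of any surrogate risk with any penalty. The loss and the threshold may depend on both $d$ and the data.

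## 5. Asymmetric Loss

The same dimensions govern binary classification with unequal costs and no reject option. Let $Z\in\{0,1\}$ be the label. The rule that predicts $1$ on a set $A$ has risk
$$
R'_c(A)=c\,\mathbb P(X\in A,Z=0)+(1-c)\,\mathbb P(X\notin A,Z=1),\qquad0<c<1 .
$$
For a family $\mathcal A$ of at least two sets and a distribution $\Pi$ of $c$, define $M'_n(\mathcal A,\Pi)$ as in (1). Compute $\Psi_1$ from this $\Pi$ and the staircase dimensions of $\{1_A:A\in\mathcal A\}$. Here $S_1=V$ is the VC dimension of $\mathcal A$.

**Theorem 9** *If $\Pi$ is concentrated on $[c_0,1-c_0]$, where $0<c_0\le1/4$, then*
$$
K^{-1}c_0^2\,\Psi_1\le M'_n(\mathcal A,\Pi)\le Kc_0^{-1}L^5\,\Psi_1 .
$$

For a point mass at $c=1/2$, the formula reduces to the classical rate $\min\{1,\sqrt{V/n}\}$.

## 6. Proofs

We write $\delta=1-2d$ throughout and set $\operatorname{sgn}(0)=1$. Since
$$
2\ell_d(a,y)=1-ay-\delta1\{a=0\},
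$$
we call $az+\delta1\{a=0\}$ the *gain* of action $a$ when the label has mean $z$. The largest gain is $\max\{|z|,\delta\}$, and $C(z,\delta)$ attains it. Denote the shortfall by
$$
\Gamma_\delta(a,z)=\max\{|z|,\delta\}-az-\delta1\{a=0\}\ge0 .
$$
Direct substitution gives
$$
2\{\ell_d(C(z,\delta),y)-\ell_d(a,y)\}=(y-z)\{a-C(z,\delta)\}-\Gamma_\delta(a,z), \tag{3}
$$
and
$$
\Gamma_\delta(a,z)\ge\big||z|-\delta\big|\ \text{ if }a\ne C(z,\delta),\qquad \Gamma_\delta(a,z)\ge\delta\ \text{ if }a=-\operatorname{sgn}z. \tag{4}
$$

**Proof of Proposition 1.** Monotonicity follows by adding an empty step. Two distinct rejection regions give $S_1\ge1$. Cutting a staircase into single points and deleting some of them gives $S_k\ge\min\{k,S_\infty\}$. Each step is itself a staircase, so $S_k\le kS_1$. The points of a step with label $s$ are shattered by the sets $\{g=s\}$, so $S_1\le2V$.

By a theorem of Shelah (see Alon et al., 2019), a family of sets has infinite Littlestone dimension if and only if it contains threshold patterns of every length. For the rejection regions, this means that for every $m$ there are $x_1,\dots,x_m$ and $g_1,\dots,g_m$ such that $g_i(x_j)\ne0$ exactly when $j<i$. A staircase cut into single points gives such a pattern. Conversely, color the pair $j<i$ by $g_i(x_j)$. For large $m$, Ramsey's theorem gives a monochromatic set $i_0<\dots<i_r$ with $r$ as large as we wish. Then $x_{i_0},\dots,x_{i_{r-1}}$ form a staircase of single points. ∎

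The proof of Theorem 2 takes four lemmas. Put $N=n+1$ and fix $x_1,\dots,x_N\in\mathcal X$. Let
$$
\mathcal Z=\{-1,-1+1/N,\dots,1\},\qquad\Omega=\{1,\dots,N\}\times\mathcal Z .
$$
Given labels $y_1,\dots,y_N$ and distributions $\mu_1,\dots,\mu_N$ on $\mathcal Z$, write $\langle\cdot\rangle$ for the average when $i$ is uniform, $z\sim\mu_i$ and $y=y_i$.

The first lemma is a form of defensive forecasting. The randomization between neighboring forecasts is standard, and similar second-order bounds are used by Hu et al. (2025) and Okoroafor (2026).

**Lemma 10** *Let $\mathcal T$ be a finite family of functions $\Omega\to[-8,8]$, with positive weights $\pi(T)$ of sum at most one. One can choose each $\mu_i$ as a function of $y_1,\dots,y_{i-1}$ so that, for all label sequences and all $T\in\mathcal T$,*
$$
\langle(y-z)T\rangle\le80\sqrt{\langle1\{T\ne0\}\rangle\,\frac{\log(N/\pi(T))}N}.
$$

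**Proof.** Keep a weight $W_{T,\lambda}$ for each $T$ and each $\lambda\in\{1/(32j):1\le j\le N\}$, starting from $\pi(T)/N$. At time $i$ put $\Phi(z)=\sum_{T,\lambda}W_{T,\lambda}\lambda T(i,z)$.

If $\Phi(-1)\le0$, let $\mu_i$ be the point mass at $\bar z=-1$. Otherwise, if $\Phi(1)\ge0$, let it be the point mass at $\bar z=1$. In the remaining case there is a $\bar z\in\mathcal Z$ with $\Phi(\bar z)>0\ge\Phi(\bar z+1/N)$. Mix these two points so that $\int\Phi\,d\mu_i=0$. In all cases $(y_i-\bar z)\int\Phi\,d\mu_i\le0$.

Now multiply $W_{T,\lambda}$ by $1+\lambda\xi_i$, where $\xi_i=(y_i-\bar z)\int T(i,z)\,\mu_i(dz)$. We have $|\xi_i|\le16\mu_i\{T(i,\cdot)\ne0\}$ and $|\lambda\xi_i|\le1/2$. The weights stay positive and their sum does not increase, so each stays at most one.

Write $H=\log(N/\pi(T))\ge1$ and $r=\langle1\{T\ne0\}\rangle$. From $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ we obtain $\lambda\sum_i\xi_i\le H+256\lambda^2Nr$. Consequently,
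$$
\langle(y-z)T\rangle\le\frac{8r}j+\frac{32jH}N+\frac8N,\qquad1\le j\le N.
$$
If $r>H/N$, take $j=\lceil\sqrt{rN/H}\rceil$. Otherwise use the trivial bound $16r$. ∎

A partial function takes the values $0$ and $1$ and may be undefined at some points. A class of partial functions shatters $U$ if every binary pattern on $U$ is realized by a member that is defined on all of $U$. The next lemma and its proof are due to Alon et al. (2021).

**Lemma 11** *Suppose that a class of partial functions on a set of $m$ points shatters no set of more than $v$ points. Then some family of at most $(m+1)^{v\log_2(m+1)}$ total functions contains an extension of each member.*

**Proof.** Let $\nu(\mathcal H)$ count the sets shattered by $\mathcal H$. It is at least one for nonempty $\mathcal H$, and at most $(m+1)^v$ for the given class. If $\mathcal H_b$ consists of the members with value $b$ at a point $\omega$, then $\nu(\mathcal H)\ge\nu(\mathcal H_0)+\nu(\mathcal H_1)$. Indeed, neither subclass shatters a set containing $\omega$, and if both shatter $U$, then $\mathcal H$ shatters $U\cup\{\omega\}$.

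To extend a member $u$, scan the points in a fixed order. At each point guess the $b$ with the larger $\nu(\mathcal H_b)$, guessing $0$ in a tie. If $u$ is defined there and differs from the guess, record the point, write the correct value, and replace $\mathcal H$ by the corresponding subclass. Otherwise write the guess. Each record at least halves $\nu$, so there are at most $v\log_2(m+1)$ records. The recorded points determine the extension. ∎

For a pair $q=(\delta,g)\in(0,1)\times\mathcal G$, define functions on $\Omega$ by
$$
D_q(i,z)=g(x_i)-C(z,\delta),\qquad\Gamma_q(i,z)=\Gamma_\delta(g(x_i),z).
$$
An *$(h,k)$-list* is a set $F$ of at most $k$ such pairs whose thresholds lie in $[h,1)$ and are at least $h$ apart. Put $D_F=\sum_{q\in F}D_q$ and $\Gamma_F=\sum_{q\in F}\Gamma_q$.

Describing the $k$ rules of a list separately would take about $kV\log N$ bits. The next lemma replaces $kV$ by $S_k$, at the price of a logarithm, on the set where the total shortfall is small.

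**Lemma 12** *For all $h>0$ and $k\ge1$ there is a family $\mathcal T_{h,k}$ of functions $\Omega\to\{-1,0,1\}$, with $\log|\mathcal T_{h,k}|\le KS_kL^2$, such that every $(h,k)$-list $F$ has an approximant $T_F\in\mathcal T_{h,k}$ satisfying*
$$
T_F=D_F\quad\text{on }\{\Gamma_F<h/3\}.
$$

**Proof.** Consider a point $(i,z)$ with $\Gamma_F<h/3$. By (4), every pair $q=(\delta,g)$ in $F$ has $g(x_i)\in\{0,\operatorname{sgn}z\}$. Also $D_q\ne0$ requires $||z|-\delta|<h/3$, which holds for at most one pair. Hence $\operatorname{sgn}(z)D_F\in\{-1,0,1\}$. The value is $1$ when that pair has $g(x_i)\neq0$ and $|z|\le\delta$. It is $-1$ when that pair has $g(x_i)=0$ and $|z|>\delta$.

For $e=\pm1$, let $u_F^e=1\{\operatorname{sgn}(z)D_F=e\}$ on $\{\Gamma_F<h/3\}$, and leave it undefined elsewhere. We claim that any set $U\subset\Omega$ shattered by the functions $u^e_F$, as $F$ ranges over the $(h,k)$-lists, satisfies
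$$
|U|\le3S_k+2. \tag{5}
$$
Given (5), apply Lemma 11 for both values of $e$ and take $T_F=\operatorname{sgn}(z)(\tilde u_F^{1}-\tilde u_F^{-1})$, where the tildes denote the extensions. This proves the lemma.

To prove (5), choose a list $F^*$ that realizes the pattern of all ones on $U$. For each point of $U$, exactly one threshold of $F^*$ is at distance less than $h/3$ from $|z|$. This divides $U$ into nonempty groups $U_1,\dots,U_J$, with $J\le k$, belonging to thresholds $\delta_1^*>\dots>\delta_J^*$. Let $\omega_j$ be a point of $U_j$ with the largest $|z|$ if $e=1$, and with the smallest $|z|$ if $e=-1$.

Fix $j$. Let $F$ be any list for which $u_F^e$ is defined on $U$ and equals one at $\omega_j$. Let $q=(\delta,g)\in F$ be the pair with $D_q(\omega_j)\ne0$. Both $\delta$ and $\delta_j^*$ lie on the same side of $|z(\omega_j)|$, at distance less than $h/3$. Therefore $|\delta-\delta_j^*|<h/3$. This has three consequences.

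1. At a point of another group, $||z|-\delta|>h/3$, so $D_q=0$. Thus $g(x_i)=\operatorname{sgn}z$ on $U_1,\dots,U_{j-1}$, and $g(x_i)=0$ on $U_{j+1},\dots,U_J$.
2. If $q'\in F$ has $D_{q'}\neq0$ somewhere on $U_j$, its threshold is less than $2h/3$ from $\delta_j^*$, and hence less than $h$ from $\delta$. So $q'=q$, and $D_F=D_q$ on $U_j$.
3. By the choice of $\omega_j$, all of $U_j$ has $|z|\le\delta$ if $e=1$, and all of it has $|z|>\delta$ if $e=-1$. On $U_j$, therefore, $g(x_i)$ equals $\operatorname{sgn}(z)u_F^e$ in the first case and $\operatorname{sgn}(z)(1-u_F^e)$ in the second.

The pattern on $U_j\setminus\{\omega_j\}$ can be prescribed freely. Hence the points $x_i$ corresponding to the sets $U_j\setminus\{\omega_j\}$, labeled by $\operatorname{sgn}z$, form a staircase. These points are distinct, since each can be switched between acceptance and rejection with all the others unchanged. It follows that $|U|-J\le S_k$.

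Finally, fix one such rule $g_j$ for each $j$. By the first consequence, the single points corresponding to $\omega_{2l}$, $2l\le J-1$, form a staircase, with $g_{2l-1}$ and $g_{2l+1}$ serving step $l$. So $\lfloor(J-1)/2\rfloor\le S_k$, which gives $J\le2S_k+2$. This proves (5). ∎

We now specify the family used in Lemma 10. Let $\mathcal D$ be the set of all functions $D_q$. By Sauer's lemma, $|\mathcal D|\le(N+1)^{2V+1}$. Let $\mathcal T$ be the union of $\mathcal D$ and the families
$$
\mathcal T_{h,k},\qquad\mathcal U_{h,k}=\mathcal T_{2h,k}+\mathcal T_{2h,k}-\mathcal T_{h,k},\qquad\mathcal U_{h,k}+\mathcal D,
$$
where $k\le N$ and $h\in[1/N,1]$ is a power of two. Sums of families are taken elementwise, so all functions are bounded by $5$. There are at most $4N^2$ families. Give them equal total weight, spread uniformly within each.

Put $a=KS_kL^2/n$ and $b=KVL/n$. With $r(T)=\langle1\{T\ne0\}\rangle$, Lemma 10 yields
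$$
\langle(y-z)T\rangle\le\begin{cases}\sqrt{a\,r(T)}&\text{for }T\in\mathcal T_{h,k}\cup\mathcal U_{h,k},\\ \sqrt{(a+b)\,r(T)}&\text{for }T\in\mathcal U_{h,k}+\mathcal D,\\ \sqrt{b\,r(T)}&\text{for }T\in\mathcal D.\end{cases} \tag{6}
$$

**Lemma 13** *Let $t=2^{-m}\in[1/N,1]$ with $m$ an integer, and let $k\le N$. For every label sequence and every $(t,k)$-list $F_0$,*
$$
\langle(y-z)D_{F_0}-\Gamma_{F_0}\rangle\le\sqrt a+\frac{m^2a}t+2mb\sum_{(\delta,g)\in F_0}\frac1\delta .
$$

**Proof.** Build a complete binary tree of depth $m$ with root $F_0$, whose nodes at depth $l$ are $(2^lt,k)$-lists. Consider a node $F$ at depth $l<m$, and put $h_F=2^lt$. At most one of its pairs has a threshold in $[h_F,2h_F)$. If there is one, call it $q(F)$ and remove it. Order the other pairs by threshold and deal them alternately to two children $F'$ and $F''$. These are $(2h_F,k)$-lists.

At each node use the approximant of Lemma 12 for the scale of that node, and put
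$$
G_F=T_{F'}+T_{F''}+D_{q(F)}-T_F,
$$
omitting $D_{q(F)}$ if no pair was removed. The lists at depth $m$ are empty, so their approximants vanish everywhere. Each pair of $F_0$ is removed exactly once. Summing over the internal nodes therefore gives
$$
D_{F_0}=T_{F_0}+\sum_FG_F .
$$

On $\{\Gamma_F<h_F/3\}$ the three approximants in $G_F$ are all exact, so $G_F=0$ there. By Markov's inequality, $r(G_F)\le3\langle\Gamma_F\rangle/h_F$. Let $b_F=b$ if a pair was removed at $F$, and $b_F=0$ otherwise. By (6) and the Cauchy–Schwarz inequality,
$$
\sum_F\langle(y-z)G_F\rangle\le\Big(3\sum_F\frac{a+b_F}{h_F}\Big)^{1/2}\Big(\sum_F\langle\Gamma_F\rangle\Big)^{1/2}.
$$

There are $2^l$ nodes at depth $l$, so $\sum_F1/h_F=m/t$. A pair removed at $F$ has $\delta<2h_F$, so $\sum_Fb_F/h_F\le2b\sum_{F_0}1/\delta$. The lists at one depth are disjoint subsets of $F_0$, so $\sum_F\langle\Gamma_F\rangle\le m\langle\Gamma_{F_0}\rangle$. Using $\sqrt{uw}\le u+w/4$, we bound the last display by
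$$
\langle\Gamma_{F_0}\rangle+\frac{3m}4\Big(\frac{ma}t+2b\sum_{F_0}\frac1\delta\Big).
$$
Finally, $\langle(y-z)T_{F_0}\rangle\le\sqrt a$ by (6). ∎

**Proof of Theorem 2.** Draw $I$ uniformly from $\{1,\dots,N\}$. To compute $\hat f(x)$, insert $x$ at position $I$ among $X_1,\dots,X_n$ and form $\mathcal T$ for the resulting sequence. Run the procedure of Lemma 10 on the first $I-1$ labels, and draw $\hat f(x)$ from $\mu_I$.

When an independent copy $(X,Y)$ is inserted, the $N$ pairs are independent with law $P$, and they are independent of $I$. So (3) gives, for every $q=(\delta,g)$,
$$
2\{\mathbb E R_d(\hat g_d)-R_d(g)\}=\mathbb E\langle(y-z)D_q-\Gamma_q\rangle. \tag{7}
$$
The last line of (6) now shows that
$$
\Delta(d)\le\min\{1,K\sqrt{VL/n}\}\qquad\text{for all }d. \tag{8}
$$

Fix $k$ and put $r_k=\sqrt{S_k/n}\ge n^{-1/2}$. If $r_k\ge1$ or $k>N$, then $k$ intervals of length $r_k$ cover all costs and (ii) is trivial. Otherwise choose a power of two $t\in(r_k/2,r_k]$. Then $t\ge1/N$.

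Let $\delta_1,\dots,\delta_k\in[t,1)$ be at least $t$ apart, with corresponding costs $d_j$. Sum (7), apply Lemma 13, and take the supremum over the $k$ rules. For an absolute constant $K_1$,
$$
\sum_{j=1}^k\Big\{\Delta(d_j)-\frac{K_1L^2V}{n\delta_j}\Big\}\le K_1L^4r_k. \tag{9}
$$

Call $\delta\in[t,1)$ bad if the expression in braces exceeds $K_1L^4r_k/k$. By (9), a maximal set of bad thresholds that are at least $t$ apart has at most $k-1$ elements. Every bad threshold is within $t$ of one of them. On the scale of $d$, the bad costs are thus covered by $k-1$ intervals of length $r_k$. One further interval covers $\delta<t$. Outside these intervals,
$$
\Delta(d)\le \frac{K_1L^4r_k}{k}+\frac{K_1L^2V}{n\delta},
$$
which together with (8) proves (ii).

Part (i) is trivial if $r_1\ge1$. Otherwise take $k=1$. For $\delta\ge t$, combine (8) and (9). For $\delta<t\le\sqrt{2V/n}$, the bound (8) is already at most $KL\rho(d)$. ∎

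**Proof of Theorem 3.** *Upper bound.* If $V\ge n$, then $\Psi_2=1$. If $S_1\ge n$, then $\Psi_1=1$. Since $\Delta\le1$, we may exclude both cases.

We first bound the average of $\rho$. The range $\delta\le\sqrt{V/n}$ contributes at most $\Psi_2$. For each power of two $t\in[\sqrt{V/n},1]$, the range $t/2<\delta\le t$ contributes at most $2\Psi_2$. Hence $\mathbb E_\Pi\rho\le KL\Psi_2$.

Let $\Lambda=KL^4$ be the factor in Theorem 2, and put $e(d)=[\Delta(d)-\Lambda\rho(d)]_+$. Let $k^*$ be the first of $k=1,2,4,\dots$ with $r_k\ge1/k$, so that $2\le k^*\le2\sqrt n$. Assign to each $d$ the first power of two $k<k^*$ with $e(d)>\Lambda r_k/k$, or $k^*$ if there is none. By Theorem 2(i), the value $1$ is never assigned.

The costs assigned to $k<k^*$ have probability at most $\Pi_k(h_k)$, by Theorem 2(ii). They satisfy $e(d)\le2\Lambda r_{k/2}/k\le2\Lambda h_k/k$, so they contribute at most $2\Lambda\Psi_1$ to $\mathbb E_\Pi e$. The costs assigned to $k^*$ satisfy $e(d)\le4\Lambda/(k^*)^2\le4\Lambda\Psi_1$, because $h_{k^*}=1/k^*$ and $\Pi_{k^*}(1/k^*)=1$. Summing over at most $KL$ values of $k$ proves the upper bound.

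*Lower bound: preliminaries.* We use Assouad's method (see Tsybakov, 2009). The law $P$ will depend on independent uniform signs $\sigma_x$, and we average over them. Let $\bar\sigma_x$ be the posterior mean of $\sigma_x$ given the sample. Then $\mathbb E|\bar\sigma_x|$ is the total variation distance between the laws of the sample given $\sigma_x=1$ and given $\sigma_x=-1$. By convexity and Pinsker's inequality,
$$
\mathbb E|\bar\sigma_x|\le1/8 \tag{10}
$$
provided that any two sample laws that differ only in $\sigma_x$ have Kullback–Leibler divergence at most $1/32$.

The divergence between $\pm1$-valued labels with means $z$ and $z'$ is at most $(z-z')^2/(1-z'^2)$. This is at most $(z-z')^2/d_0$ when $|z'|\le1-d_0$. Also, the average gain of any procedure at $x$ is at most $\mathbb E\max\{\delta,|\bar z_x|\}$, where $\bar z_x$ is the posterior mean of $\mathbb E[Y\mid X=x]$.

*The term $\Psi_1$.* Fix $k$, write $h=h_k$, and take a staircase with $k$ steps and $S=\min\{S_k,n\}$ points. Note that $h^2\le S/n$. Cut each step into pieces of size $v=\lceil S/(2k)\rceil$ and discard the remainders. Fewer than $S/2$ points are lost. If there are more than $k$ pieces, keep $k$ of them. The result is a staircase $B_1,\dots,B_J$ with $J\le k$, $|B_j|=v$ and $Jv\ge S/2$.

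Take a union of $k$ cost intervals of length $h$, with $\Pi$-probability $p$. Put $\tau=d_0h/16$, and divide the $\delta$-axis into cells $[i\tau,(i+1)\tau)$. The union meets at most $33k/d_0$ cells. Among these, the cells of one parity carry probability at least $p/2$. Keep the $J$ heaviest of them, or all of them if there are fewer, and drop any of probability zero. The retained cells have total probability at least $d_0Jp/(66k)$. Their centers $z_1>z_2>\cdots$ are positive, at least $2\tau$ apart, and at most $1-2d_0+\tau/2$.

Let $X$ be uniform on the $Jv$ points, and put
$$
\mathbb E[Y\mid X=x]=s(x)(z_j+\tau\sigma_x),\qquad x\in B_j .
$$
If there are fewer cells than steps, give the last steps mean zero. Flipping one sign produces a divergence of at most $4n\tau^2/(Jvd_0)\le1/32$, so (10) holds.

Let $\delta$ lie in the $j$th retained cell, so that $|\delta-z_j|\le\tau/2$. Compare the procedure with the staircase rule for $U=\{x\in B_j:\sigma_x=1\}$. On earlier steps the mean has sign $s(x)$ and absolute value above $\delta$. On later steps its absolute value is below $\delta$. The staircase rule therefore has the largest possible gain outside $B_j$.

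At a point of $B_j$ its average gain is $(z_j+\tau+\delta)/2$. By (10), that of the procedure is at most $\max\{\delta,z_j\}+\tau/8$. The difference is at least $\tau/8$. Since $B_j$ has probability $1/J$, the average of $\Delta(d)$ over the signs is at least $\tau/(16J)$. Integrating over the retained cells gives
$$
M_n\ge\frac{\tau}{16J}\cdot\frac{d_0Jp}{66k}\ge K^{-1}d_0^2\,\frac{h}{k}\,p .
$$
The supremum over the intervals and over $k$ gives $M_n\ge K^{-1}d_0^2\Psi_1$.

*The term $\Psi_2$.* Suppose first that $V=1$. Then $h_1^2\ge1/n$, and $\Pi\{\delta\le t\}\le\max\{1,t/h_1\}\Pi_1(h_1)$. It follows that $\Psi_2\le h_1\Pi_1(h_1)\le\Psi_1$.

Now let $V\ge2$. At the expense of a factor two, we may restrict the supremum defining $\Psi_2$ to $t\le1-2d_0$. Put $v=\min\{V-1,n\}$. By the symmetry of the labels, assume that the sets $\{g=1\}$ shatter points $x_0,\dots,x_v$. Let
$$
z=(1+d_0)t\le1-d_0,\qquad w=\min\Big\{\frac1v,\frac{d_0}{512nt^2}\Big\}.
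$$
Give each $x_i$, $i\ge1$, probability $w$ and label mean $\sigma_iz$. Put the remaining probability on $x_0$, with $Y=1$ there. Flipping a sign produces a divergence of at most $4nwz^2/d_0\le1/32$, so (10) holds again.

Let $\delta\le t$. Some $g\in\mathcal G$ equals $1$ at $x_0$ and at exactly those $x_i$ with $\sigma_i=1$. It has the largest possible gain at $x_0$. At $x_i$ its gain is $z$ if $\sigma_i=1$ and at least $\delta$ otherwise, so the average is at least $(z+\delta)/2$. The average gain of the procedure there is at most
$$
\mathbb E\max\{\delta,z|\bar\sigma_i|\}\le\delta+(z-\delta)\,\mathbb E|\bar\sigma_i|\le\delta+(z-\delta)/8 .
$$
Since $z-\delta\ge d_0t$, the average of $\Delta(d)$ is at least
$$
\frac{3vwd_0t}{16}\ge K^{-1}d_0^2\min\Big\{t,\frac V{nt}\Big\}.
$$
Integrating over $\delta\le t$ gives $M_n\ge K^{-1}d_0^2\Psi_2$. ∎

**Proof of Theorem 8.** Both $V$ and $S_k$ are at most $|\mathcal X|=3v$, so the upper bound follows from Corollary 5.

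For the lower bound, let $j$ be uniform. Independently, let $u$ equal $0$ with probability $4/5$ and each of $\pm1$ with probability $1/10$. Put $\tau=\frac18\sqrt{v/n}$. The label has mean $0$ at $(j,0)$, and mean $1/2+\tau\sigma_ju$ at $(j,u)$ for $u=\pm1$. Flipping $\sigma_j$ produces a divergence of at most $8n\tau^2/(5v)=1/40$, so (10) holds.

Let $1/5\le\delta\le1/3$. Condition on $j$, and measure gains relative to rejecting all three points. Predicting $-1$ never helps, and neither does predicting $+1$ at the center. A rule of $\mathcal G$ that predicts $+1$ at both endpoints also does so at the center. Its relative gain is then $(1-2\delta)/10-4\delta/5<0$.

Set $\hat\sigma_j=u$ if $\hat g_d$ predicts $+1$ at the endpoint $u$ and not at the other, and $\hat\sigma_j=0$ otherwise. In every case the relative gain is at most $(1/2-\delta+\tau\sigma_j\hat\sigma_j)/10$. The rule $C(f,1)$ with $f(j,u)=1/2+\sigma_ju$ has relative gain $(1/2-\delta+\tau)/10$. By (10), $\mathbb E\sigma_j\hat\sigma_j\le1/8$, so the average of $\Delta(d)$ over the signs is at least $7\tau/160$. These costs have $\Pi$-probability $2/15$, and $\Delta(d)\ge0$ at all other costs because $\hat g_d\in\mathcal G$. ∎

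**Proof of Theorem 9.** We have $R'_c(A)=(1-c)\mathbb EZ-\mathbb E[(Z-c)1_A(X)]$.

The upper bound is trivial if $V=\infty$, since then $\Psi_1=1$. Otherwise let $Y=1$ when $Z=1$, and let $Y$ be an independent uniform sign when $Z=0$. Then $\mathbb E[Y\mid X]=\mathbb E[Z\mid X]\ge0$. With $\delta=c$, the difference $2R_d(1_A)-R'_c(A)$ does not depend on $A$, and replacing a prediction $-1$ by $0$ cannot increase $R_d$.

Apply Theorem 3 to $\{1_A:A\in\mathcal A\}$, and return the set $\{\hat f>c\}$. The change of scale between $c$ and $d$ alters $\Psi_1$ by at most a factor two. Moreover $\Psi_2\le h_1^2/c_0$, while $\Psi_1\ge h_1\Pi_1(h_1)\ge h_1^2/2$. This proves the upper bound.

For the lower bound, use the construction for $\Psi_1$ in the proof of Theorem 3, with cells of length $\tau=c_0h/32$ on the $c$-axis and $\mathbb E[Z\mid X=x]=z_j+\tau\sigma_x$ on $B_j$. Unused steps again have mean zero. The retained cells have probability at least $c_0Jp/(66k)$. The means that depend on the signs lie in $[c_0/2,1-c_0/2]$, so flipping a sign produces a divergence of at most $16n\tau^2/(Jvc_0)\le1/32$.

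Up to a term that does not depend on the rule, $-R'_c$ is the expected gain with $\delta=c$ and actions restricted to $\{0,1\}$. The same comparison therefore gives an average excess risk of at least $\tau/(8J)$ on the retained cells. Integrating and taking suprema completes the proof. ∎
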